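# Lower Bounds on the Number of Variables in Algebra-based Loop Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loop synthesis procedure of Humenberger and Kovács is complete once a bound on the number of program variables is supplied. They ask how to derive such a bound from the invariant. We prove that no computable bound exists for integer loops with an infinite orbit, even for a single equation of fixed degree in 73 variables. The same holds for real or rational loops with an unbounded orbit, and for real or rational triangular loops with an infinite orbit. Over algebraically closed fields of characteristic zero, no computable bound exists if one prescribed variable must take infinitely many values. If only an infinite orbit is required over these fields, we prove a lower bound that is exponential in the number of variables of the invariant. For this last case we also show that a conjecture of Lang–Vojta type implies an upper bound independent of the coefficients.

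## 1 Introduction

Loop synthesis asks for a loop that maintains a given polynomial invariant. Humenberger and Kovács [8] reduce this task, for linear loops with $s$ variables, to polynomial constraint solving. A loop may need auxiliary variables that the invariant does not mention, so failure for one value of $s$ does not rule out larger values. They leave the derivation of a bound on $s$ from the invariant as an open challenge.

Hitarth, Kenison, Kovács and Varonka [7] pose the question again for *non-trivial* rational loops, in which the variables of the invariant pass through infinitely many states. They show that one auxiliary variable suffices for a single quadratic equation. We show that for general invariants, and for several natural classes of loops, the number of variables needed exceeds every computable bound.

**Motivating Example.** Let $a\geq 1$ be an integer, abbreviate $t=2+r^2+m^2$, and consider the following invariant in nine variables:

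$$m=a\ \wedge\ x^2-(t^2-1)y^2=1\ \wedge\ txy=m+(t^2-1)(v_1^2+\dots+v_5^2).\tag{1}$$

For $a=1$ it is maintained by this loop, with $m=y=v_1=1$ and $v_2=\dots=v_5=0$:

```
(x, r) ← (3, 0)
while true do
    (x, r) ← (x + 2r + 1, r + 1)
end
```

For every $a$, some non-trivial integer loop with at most $2a+10$ variables maintains (1). However, every such loop has at least $a/2-1$ variables. Changing a single constant of the specification can therefore force arbitrarily many program variables.

**Bounding the Number of Variables.** We study the following question for a class $\mathcal C$ of linear loops.

> **Problem (Variable Bound).** Is there a total computable function $N$ such that every invariant $\Phi$ that has a loop in $\mathcal C$ has one in $\mathcal C$ with at most $N(\Phi)$ variables?

The answer is negative for each of these classes:

- **(L1)** non-trivial integer loops;
- **(L2)** non-trivial real loops whose update matrix has only real eigenvalues;
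- **(L3)** real loops in which some variable of the invariant is unbounded.

It remains negative for every subclass that contains the non-trivial unitriangular integer loops. This covers the rational versions of (L2) and (L3). It also covers the triangular and unitriangular templates of the tool Absynth [8], which solves its constraints over the reals.

**Beyond Real Loops.** The theory in [8] is developed over algebraically closed fields. There we obtain the same negative answer when a prescribed variable, such as a loop counter, must take infinitely many values. For *all* non-trivial loops over $\mathbb Q$, $\mathbb R$ or $\bar{\mathbb Q}$, we prove an exponential lower bound but do not decide whether a computable bound exists.

**Contributions.**

- We turn a Diophantine equation in $\nu$ unknowns into an invariant in $8\nu+1$ variables. If the smallest solution over $\mathbb N$ has largest entry $\mu$, then the least number of loop variables in each of (L1)–(L3) lies between $\mu/2-1$ and $2\mu+8\nu+2$ (Theorem 9). Hence these classes have no computable bound (Corollary 10).
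- Over every field of characteristic zero, we prove an analogous result for loops in which a prescribed variable takes infinitely many values (Theorem 14).
- We construct a polynomial in $k$ variables, of degree $O(k^{7/3})$, that has non-trivial loops but only with more than $2^{k-2}$ variables, over every field of characteristic zero (Theorem 15).
- Assuming a conjecture of Lang–Vojta type, we show that non-trivial complex loops admit a bound depending only on the degree and the number of variables of the invariant (Theorem 17).

## 2 Preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$.

### 2.1 Laurent Polynomials

Let $\mathcal R=\mathbb C[z,z^{-1}]$. Its units are the monomials $cz^e$ with $c\neq0$. We use the derivation $\theta=z\,d/dz$ and write $f'=\theta f$.

We call $0$ and $\infty$ the two *ends*. At each end, $\mathcal R$ embeds in an algebraically closed field of Puiseux series, in $z$ or in $z^{-1}$, on which $\theta$ acts termwise. For a non-zero series $u$ at $\infty$, let $\delta(u)$ be its largest exponent. At $0$, let $\delta(u)$ be minus its smallest exponent. Put $\delta(0)=-\infty$, and let $\delta^+=\max(\delta,0)$ be the pole order. Then

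$$\delta(uv)=\delta(u)+\delta(v),\qquad \delta(u+v)\le\max(\delta(u),\delta(v)),\qquad \delta(u')\le\delta(u).$$

For $f\in\mathcal R$, let $h(f)$ be the sum of $\delta^+(f)$ over both ends. For $f\neq0$, let $\operatorname{nz}(f)$ be the number of roots of $f$ in $\mathbb C^*$, counted with multiplicity. This number is the sum of $\delta(f)$ over both ends, so $\operatorname{nz}(f)\le h(f)$. We use three elementary facts.

- **(F1)** If $f$ is non-constant, then $\operatorname{nz}(f-c)=h(f)>0$ for all but at most one $c\in\mathbb C$. Indeed, equality can fail only if $c$ is the constant term of $f$.
- **(F2)** If $c\neq0$ and $f^2+c$ is a unit, then $f$ is constant. This follows from (F1), since both $f\pm\sqrt{-c}$ are units.
- **(F3)** For a series $u\neq0$, the series $u'/u$ has no pole. Its constant term is $\delta(u)$ at the end $\infty$ and $-\delta(u)$ at the end $0$. Moreover, $\delta^+(u+u^{-1})=|\delta(u)|$.

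### 2.2 Chebyshev Polynomials and Diophantine Equations

For $m\in\mathbb Z$, define $T_m,Y_m\in\mathbb Z[t]$ by

$$T_m+Y_m\sqrt{t^2-1}=\bigl(t+\sqrt{t^2-1}\bigr)^m .$$

These are the Chebyshev polynomials, with $Y_m=U_{m-1}$ in the usual notation. They satisfy $T_{-m}=T_m$, $Y_{-m}=-Y_m$ and

$$T_m^2-(t^2-1)Y_m^2=1,\qquad \frac{dT_m}{dt}=mY_m,\qquad (t^2-1)\frac{dY_m}{dt}=mT_m-tY_m.\tag{2}$$

For $m\geq1$ they have degrees $m$ and $m-1$ and positive leading coefficients. All their roots are simple and lie in $(-1,1)$. Since $T_m(\pm1)=(\pm1)^m$ and $Y_m(\pm1)=m(\pm1)^{m-1}$, the quotient

$$V_m=\frac{tT_mY_m-m}{t^2-1}$$

lies in $\mathbb Z[t]$. For $m\geq 1$ the function $tT_mY_m$ is strictly increasing on $[1,\infty)$. Hence, for every $m\in\mathbb Z$ and real $t>1$, *the number $V_m(t)$ has the sign of $m$*.

**Theorem 1 (Pourchet [14]).** *Every polynomial in $\mathbb Q[r]$ that is non-negative on $\mathbb R$ is a sum of five squares in $\mathbb Q[r]$.*

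**Theorem 2 (Matiyasevich, see [9]).** *For every recursively enumerable $K\subseteq\mathbb N$ there is $F\in\mathbb Z[a,m_1,\dots,m_9]$ such that, for $a\in\mathbb N$, we have $a\in K$ if and only if $F(a,\cdot)$ has a zero in $\mathbb N^9$.*

## 3 Programming Model

An *invariant* $\Phi$ is a conjunction of polynomial equations in $k$ variables. A *loop of size* $s\geq k$ over a ring $R$ is a recurrence system

$$X_0=A,\qquad X_{n+1}=BX_n,\qquad A\in R^{s},\ B\in R^{s\times s}.$$

Let $\boldsymbol x(n)$ consist of the first $k$ entries of $X_n$. The other entries are *auxiliary variables*. The loop *satisfies* $\Phi$ if every $\boldsymbol x(n)$ does. Its *orbit* is $\{\boldsymbol x(n):n\in\mathbb N\}$, and the loop is *non-trivial* if its orbit is infinite. Some such condition is needed, since any solution of $\Phi$ gives a loop with $B=I$.

Affine updates cost one more variable. Our lower bounds allow singular $B$, whereas all loops we construct have invertible $B$, as required in [8]. Every finitely generated field of characteristic zero embeds in $\mathbb C$. For invariants with integer coefficients, lower bounds over $\mathbb C$ therefore hold over all fields of characteristic zero.

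A loop is *admissible* if it belongs to (L1), (L2) or (L3). Note that (L1) is contained in (L3), and that a non-trivial unitriangular integer loop belongs to all three classes.

**Loops and curves.** A *curve on* $\Phi$ is a solution of $\Phi$ in $\mathcal R^k$. It is *real* if its coefficients are real. It is *$s$-sparse* if each coordinate has at most $s$ terms.

**Lemma 3.** *Let a loop of size $s$ over $\mathbb C$ satisfy $\Phi$.*

1. *If a variable of $\Phi$ takes infinitely many values, then that variable is non-constant on some $s$-sparse curve on $\Phi$.*
2. *If the loop is admissible, then there is a non-constant real $s$-sparse curve on $\Phi$.*

*Proof.* Let $G$ be the group generated by the non-zero eigenvalues of $B$. Choose an even $M>0$ such that $\Gamma=\{g^M:g\in G\}$ is torsion-free, and hence free abelian. For $s\le j<s+M$, the Jordan form of $B$ gives

$$\boldsymbol x(j+Mn)=\sum_{i\in\mathbb N,\ \gamma\in\Gamma}\boldsymbol c_{i,\gamma}\,n^i\gamma^n\qquad(n\in\mathbb N).\tag{3}$$

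The vectors $\boldsymbol c_{i,\gamma}\in\mathbb C^k$ depend on $j$, and at most $s$ of them are non-zero.

The sequences $n^i\gamma^n$ are linearly independent, so their span is isomorphic to the group algebra $\mathbb C[n][\Gamma]$. Consequently, (3) still satisfies $\Phi$ if we replace $n$ by an indeterminate $z_0$ and $\gamma^n$ by $\chi(\gamma)$. Here $\chi$ is any homomorphism from $\Gamma$ to the units of a ring $\mathbb C[z_1^{\pm1},\dots,z_l^{\pm1}]$. Each coordinate of the result has at most $s$ terms.

If such a coordinate depends on some $z_b$, we can assign non-zero real values to the other indeterminates so that it still depends on $z_b$. It therefore suffices to find suitable solutions in several indeterminates.

(1) Choose $j$ such that the given coordinate of (3) is a non-constant sequence, and let $\chi$ send a basis of $\Gamma$ to $z_1,\dots,z_l$.

(2) Let $\beta_1,\dots,\beta_l$ be a basis of the free abelian group $\{|\gamma|:\gamma\in\Gamma\}$, and write $|\gamma|=\prod_b\beta_b^{e_b(\gamma)}$. For $q\in\mathbb N$ put

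$$\boldsymbol\xi_{j,q}=\sum_{i,\gamma}\boldsymbol c_{i,\gamma}\,z_0^i\,(\gamma/|\gamma|)^q\prod_b z_b^{e_b(\gamma)}.$$

This is a solution of $\Phi$. The loop is real, so uniqueness in (3) gives $\boldsymbol c_{i,\bar\gamma}=\overline{\boldsymbol c_{i,\gamma}}$. Thus $\boldsymbol\xi_{j,q}$ has real coefficients.

Suppose that all $\boldsymbol\xi_{j,q}$ are constant. Then

$$\boldsymbol x(j+Mq)=\boldsymbol\xi_{j,q}(q,\beta_1^q,\dots,\beta_l^q)=\boldsymbol\xi_{j,q}(0,1,\dots,1)=\sum_\gamma \boldsymbol c_{0,\gamma}(\gamma/|\gamma|)^q .$$

So the orbit is bounded. If the eigenvalues are real, then every $\gamma$ is positive and the orbit is finite. Hence the loop is not admissible, a contradiction. ∎

**Lemma 4.** *Let $R$ be $\mathbb Z$ or $\mathbb Q$, and let $f_1,\dots,f_k\in R[n]$ have degree at most $\Delta\geq 1$. Some upper unitriangular loop over $R$ of size $k+\Delta$ has $\boldsymbol x(n)=(f_1(n),\dots,f_k(n))$.*

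*Proof.* Use auxiliary variables for $\binom n{\Delta-1},\dots,\binom n0$, updated by Pascal's rule. Each difference $f_i(n+1)-f_i(n)$ is an $R$-linear combination of them. ∎

## 4 Lower Bounds for Integer and Real Loops

### 4.1 Setting and Overview

Let $F\in\mathbb Z[m_1,\dots,m_\nu]$. Let $\mu(F)$ be the least value of $\max_i m_i$ over the zeros of $F$ in $\mathbb N^\nu$, with $\mu(F)=\infty$ if there are none. We use the $8\nu+1$ variables $r$ and $m_i,x_i,y_i,v_{i1},\dots,v_{i5}$ for $1\le i\le\nu$, and abbreviate

$$t=2+r^2+m_1^2+\dots+m_\nu^2 .$$

The invariant $\Phi_F$ consists of $F(m_1,\dots,m_\nu)=0$ and, for each $i$, the equations

$$x_i^2-(t^2-1)y_i^2=1,\tag{4}$$

$$t\,x_iy_i=m_i+(t^2-1)(v_{i1}^2+\dots+v_{i5}^2).\tag{5}$$

The lower bound has three steps. First, $t$ is non-constant on every non-constant real curve. Second, this forces $m_i$ to be an integer and $(x_i,y_i)$ to be $\pm(T_{m_i}(t),Y_{m_i}(t))$. Third, such a pair has many terms, whatever $t$ is.

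The first step is needed because non-triviality does not say which variable has to change. The squares in (5) serve this purpose.

**Example 5.** Replace the sum of squares in (1) by a single variable $v$. Fix $r=0$ and $m=a$, and put $D=t^2-1$. Start from $(x,y)=(T_a(t),Y_a(t))$, and update this pair by a positive power of $\left(\begin{smallmatrix}t&D\\1&t\end{smallmatrix}\right)$ that is the identity modulo $D$. Then $v=(txy-a)/D$ is an integer sequence satisfying a monic integer recurrence of order three. So the modified invariant has a non-trivial integer loop whose size does not depend on $a$.

### 4.2 The Curves on the Invariant

**Lemma 6.** *A real curve on $\Phi_F$ on which $t$ is constant is itself constant.*

*Proof.* A Laurent polynomial that is bounded on $(0,\infty)$ is constant. Since $r^2\le t$ and $m_i^2\le t$ on this interval, $r$ and the $m_i$ are constant.

Put $w=\sqrt{t^2-1}>0$. By (4), $x_i+wy_i$ is a unit with inverse $x_i-wy_i$. It thus equals $cz^e$ with $c\in\mathbb R\setminus\{0\}$, and

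$$4w\,x_iy_i=c^2z^{2e}-c^{-2}z^{-2e}.$$

If $e\neq0$, this function is unbounded below on $(0,\infty)$. But (5) gives $tx_iy_i\geq m_i$. So $e=0$, and $x_i,y_i$ are constant. By (5), each $v_{ij}$ is then bounded, and hence constant. ∎

The next lemma solves (4) together with the congruence implied by (5). It does not assume that $m$ is constant.

**Lemma 7.** *Let $t,x,y,m\in\mathcal R$ and $D=t^2-1$ satisfy*

$$x^2-Dy^2=1,\qquad txy\equiv m\pmod D.$$

*Assume that neither $t-1$ nor $t+1$ is a unit, and that $2\delta^+(m)\le\delta^+(t)$ at both ends. Then $m\in\mathbb Z$ and $(x,y)=\pm(T_m(t),Y_m(t))$.*

*Proof.* The first assumption implies that $t$ is non-constant and that both $t\pm1$ have a root in $\mathbb C^*$. By (F1), one of them has $h(t)$ roots. So $\operatorname{nz}(D)>h(t)$, and therefore

$$\text{a multiple } f \text{ of } D \text{ in }\mathcal R\text{ with } h(f)\le h(t)\text{ is zero.}\tag{6}$$

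At each end, choose a series $w$ with $w^2=D$. Put $\varepsilon=t+w$ and $u=x+wy$, so that $\varepsilon^{-1}=t-w$ and $u^{-1}=x-wy$. By (F3),

$$|\delta(\varepsilon)|=\delta^+(t).\tag{7}$$

Using $ww'=tt'$ and $(x^2-Dy^2)'=0$, we compute

$$\frac{\varepsilon'}{\varepsilon}=\frac{t'}{w},\qquad \frac{u'}{u}=\frac{\rho}{w},\qquad\text{where }\rho=t't\,xy+D(xy'-x'y)\in\mathcal R.$$

*Step 1: a differential equation.* The congruence gives $\rho-mt'=Dg$ with $g\in\mathcal R$. Thus $u'/u-m\varepsilon'/\varepsilon=wg$. By (F3), at both ends,

$$\delta^+(Dg^2)\le2\delta^+(m)\le\delta^+(t).$$

So $g=0$ by (6), and at both ends

$$u'/u=m\,\varepsilon'/\varepsilon.\tag{8}$$

*Step 2: $m$ is a rational constant.* At an end where $t$ has a pole, $\varepsilon'/\varepsilon$ has a non-zero constant term, by (7) and (F3). Then (8) shows that $m$ has no pole there. At any other end, $m$ has no pole by assumption. Hence $m$ is constant.

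Comparing constant terms in (8) gives $\delta(u)=m\,\delta(\varepsilon)$ at both ends. Since $\delta(\varepsilon)\neq0$ at some end, $m$ is rational.

*Step 3: descent.* Choose $j\in\mathbb Z$ with $|m-j|\le1/2$, and put

$$\tilde x=xT_j(t)-DyY_j(t),\qquad \tilde y=yT_j(t)-xY_j(t).$$

Then $\tilde x^2-D\tilde y^2=1$ and $\tilde x+w\tilde y=u\varepsilon^{-j}$. By (F3) and (7),

$$\delta^+(\tilde x)=|m-j|\,|\delta(\varepsilon)|\le\delta^+(t)/2$$

at both ends. Hence $h(D\tilde y^2)=h(\tilde x^2-1)\le h(t)$, and (6) gives $\tilde y=0$ and $\tilde x=\pm1$.

Solving for $x$ and $y$ yields $(x,y)=\pm(T_j(t),Y_j(t))$. Finally, $u=\pm\varepsilon^j$ and (8) give $m=j$. ∎

### 4.3 Counting Terms

A large degree does not by itself force many terms. For $t=(z+z^{-1})/2$ we have $T_m(t)=(z^m+z^{-m})/2$. We show that $T_m(t)$ and $Y_m(t)$ cannot both be sparse.

**Lemma 8.** *Let $t\in\mathcal R$ be non-constant and $m\geq1$. If $x=T_m(t)$ and $y=Y_m(t)$ each have at most $s$ terms, then $m\le2s+2$.*

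*Proof.* Put $D=t^2-1$. By (2), the pair $(x,y)$ solves the linear system

$$\xi'=mt'\eta,\qquad D\eta'=t'(m\xi-t\eta).\tag{9}$$

Define elements of $\mathcal R$ by $P_0=1$, $Q_0=0$ and

$$\begin{aligned}P_{j+1}&=DP_j'-jD'P_j+mt'Q_j,\\ Q_{j+1}&=DQ_j'-jD'Q_j-tt'Q_j+mt'DP_j.\end{aligned}$$

By induction, every Puiseux series solution of (9) satisfies $D^j\theta^j\xi=P_j\xi+Q_j\eta$. Also by induction, at both ends,

$$\delta^+(P_j)\le2j\,\delta^+(t),\qquad \delta^+(Q_j)\le(2j+1)\,\delta^+(t).$$

Let $E$ be the set of exponents occurring in $x$, and let $L=\prod_{e\in E}(\theta-e)$. This operator has constant coefficients and order at most $s$. Hence there are $P,Q\in\mathcal R$ with $h(Q)\le(2s+1)h(t)$ such that

$$D^sL\xi=P\xi+Q\eta\tag{10}$$

for every solution of (9). Since $Lx=0$, we obtain $Px+Qy=0$.

*Case $Q\neq0$.* By (2), $x$ and $y$ are coprime, so $x$ divides $Q$. The roots of $T_m$ are distinct, so (F1) gives

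$$(m-1)h(t)\le\operatorname{nz}(x)\le\operatorname{nz}(Q)\le(2s+1)h(t).$$

Thus $m\le 2s+2$.

*Case $Q=0$.* Then $P=0$ as well. At one end, take $w$ with $w^2=D$ and put $\varepsilon=t+w$. Since $\varepsilon'/\varepsilon=t'/w$ and $w'=tt'/w$, the pair $(\varepsilon^m,\varepsilon^m/w)$ solves (9). So $L\varepsilon^m=0$ by (10).

The kernel of $L$ on Puiseux series is spanned by the $z^e$ with $e\in E$. Thus $\varepsilon^m\in\mathcal R$, and also $\varepsilon^{-m}=2x-\varepsilon^m\in\mathcal R$. Therefore $\varepsilon^m$ is a monomial, and $\varepsilon=cz^e$ for some $e\in\mathbb Q$. Here $e\neq0$, as $t$ is non-constant. Now

$$y=\varepsilon^{m-1}+\varepsilon^{m-3}+\dots+\varepsilon^{1-m}$$

has exactly $m$ terms, so $m\le s$. ∎

### 4.4 The Size of the Smallest Loop

**Theorem 9.** *Let $F\in\mathbb Z[m_1,\dots,m_\nu]$.*

1. *If an admissible loop of size $s$ satisfies $\Phi_F$, then $\mu(F)\le2s+2$.*
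2. *If $\mu(F)<\infty$, then a non-trivial upper unitriangular integer loop of size $2\mu(F)+8\nu+2$ satisfies $\Phi_F$.*

*Proof.* (1) Lemma 3 gives a non-constant real $s$-sparse curve on $\Phi_F$. By Lemma 6, $t$ is non-constant on it.

On $(0,\infty)$ we have $t\pm1\geq1$, whereas a non-constant monomial tends to $0$ at one end. So neither $t-1$ nor $t+1$ is a unit. The inequality $m_i^2\le t$ gives $2\delta^+(m_i)\le\delta^+(t)$ at both ends.

By Lemma 7, $m_i\in\mathbb Z$ and $(x_i,y_i)=\pm(T_{m_i}(t),Y_{m_i}(t))$. Equation (5) now reads $V_{m_i}(t)=\sum_jv_{ij}^2$. Evaluating at $z=1$, where $t\geq 2$, shows that $m_i\geq0$. Hence $(m_1,\dots,m_\nu)$ is a zero of $F$ in $\mathbb N^\nu$. By Lemma 8, its entries are at most $2s+2$.

(2) Fix a zero of $F$ in $\mathbb N^\nu$ with $\max_im_i=\mu(F)$. Regard $t$ as an element of $\mathbb Z[r]$, and put $x_i=T_{m_i}(t)$ and $y_i=Y_{m_i}(t)$. The polynomial $f_i=V_{m_i}(t)\in\mathbb Z[r]$ is non-negative on $\mathbb R$. By Theorem 1, $f_i=\|\boldsymbol v_i\|^2$ for some $\boldsymbol v_i\in\mathbb Q[r]^5$. This solves $\Phi_F$ in $\mathbb Q[r]$.

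It remains to clear denominators. By Lagrange's four-square theorem, there is $\boldsymbol b_i\in\mathbb Z^5$ with $\|\boldsymbol b_i\|^2=f_i(0)$. If $\boldsymbol v_i(0)\neq\boldsymbol b_i$, apply to $\boldsymbol v_i$ the reflection in the hyperplane orthogonal to $\boldsymbol v_i(0)-\boldsymbol b_i$. This rational orthogonal map sends $\boldsymbol v_i(0)$ to $\boldsymbol b_i$. So we may assume that all constant terms are integers.

Now substitute $r=\lambda n$, where $\lambda\geq1$ is a common denominator of all coefficients. Every coordinate becomes a polynomial in $\mathbb Z[n]$. Leading terms cannot cancel in a sum of real squares, so $2\deg v_{ij}\le\deg f_i\le4\mu(F)$. All degrees are therefore at most $2\mu(F)+1$. Lemma 4 gives the loop, which is non-trivial since $r=\lambda n$. ∎

Taking $F=m-a$ proves the claims made about (1).

**Corollary 10.** *There is a polynomial $p\in\mathbb Z[a,x_1,\dots,x_{73}]$ with the following properties.*

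1. *The set $K$ of those $a\in\mathbb N$ for which $p(a,\cdot)=0$ has an admissible loop is undecidable. For each $a\in K$, this invariant has a non-trivial unitriangular integer loop.*
2. *For every total computable $N:\mathbb N\to\mathbb N$, there is $a\in K$ such that every admissible loop satisfying $p(a,\cdot)=0$ has size greater than $N(a)$.*

*Proof.* Apply Theorem 2 to an undecidable recursively enumerable set $K$. Write the equations of $\Phi_{F(a,\cdot)}$ as $f_i=0$ and put $p=\sum_i f_i^2$. Over the reals, $p(a,\cdot)=0$ is equivalent to $\Phi_{F(a,\cdot)}$, so (1) follows from Theorem 9.

Suppose that (2) fails for $N$. By Theorem 9, $a\in K$ then holds exactly when $F(a,\cdot)$ has a zero in $\{0,\dots,2N(a)+2\}^9$. This decides $K$, a contradiction. ∎

**Remark 11.** With a larger but still fixed number of variables, $p(a,\cdot)$ can be taken to have degree four. Introduce a variable for each monomial up to the degree of $\Phi_{F(a,\cdot)}$, define these variables by quadratic equations, and sum the squares of the resulting equations. The new variables are polynomial functions of the old ones. So an admissible loop for the new invariant is also admissible for the old one, and the solution in $\mathbb Z[n]$ extends to the new variables. In degree two, by contrast, one auxiliary variable suffices for non-trivial rational loops [7].

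**Example 12.** Admissibility cannot be weakened to non-triviality in Theorem 9. Take an integer solution of (1) with $v_1\neq0$. Update $(v_1,v_2)$ by the rotation $\frac15\left(\begin{smallmatrix}3&-4\\4&3\end{smallmatrix}\right)$, and keep all other variables fixed. This is a non-trivial rational loop of size nine. Its orbit is bounded and its matrix has non-real eigenvalues.

## 5 Loops over Algebraically Closed Fields

### 5.1 Lower Bounds

Over $\mathbb C$, a sum of squares does not express a conjunction. The following substitute lets us state the results for a single polynomial, as in the synthesis problem of [8].

**Lemma 13.** *Let $f_1,\dots,f_\ell\in\mathbb Z[\boldsymbol x]$ have degree at most $d$, and let $r$ be one of the variables. One can construct $p\in\mathbb Z[\boldsymbol x]$ of degree at most $5(d+1)(2\ell)^{7/3}$ such that:*

1. *$p$ vanishes at every common zero of the $f_i$;*
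2. *on every curve on $p=0$, all $f_i$ are constant, and they are all zero if $r$ is non-constant.*

*Proof.* Let $g(\xi,\eta)=\eta^2-\xi^5+\xi$. For $c\in\mathbb C$, a multiple root of $\xi^5-\xi+c$ satisfies $5\xi^4=1$ and $\xi=5c/4$. So there is at most one multiple root, and it is double. The plane curve $g=c$ is therefore irreducible of geometric genus one or two. By Lüroth's theorem, if $\xi,\eta\in\mathcal R$ and $g(\xi,\eta)$ is constant, then $\xi$ and $\eta$ are constant.

Take a balanced binary tree with leaves $f_1,rf_1,\dots,f_\ell,rf_\ell$. Apply $g$ at each inner node, and let $p$ be the polynomial at the root. Its degree is at most $(d+1)5^{\lceil\log_2 2\ell\rceil}$, which gives the stated bound because $\log_25<7/3$.

Claim (1) holds since $g(0,0)=0$. On a curve on $p=0$, induction from the root shows that all leaves are constant. If $f_i$ and $rf_i$ are constant and $r$ is not, then $f_i=0$. ∎

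Let $\mu_{\mathbb Z}(F)$ be the least value of $\max_i|m_i|$ over the zeros of $F$ in $\mathbb Z^\nu$, or $\infty$ if there are none. Call a loop *$r$-progressing* if the variable $r$ takes infinitely many values.

**Theorem 14.** *From $F\in\mathbb Z[m_1,\dots,m_\nu]$ one can construct an integer polynomial $p_F$ in $5\nu+1$ variables, one of which is $r$, with the following properties.*

1. *If an $r$-progressing loop of size $s$ over a field of characteristic zero satisfies $p_F=0$, then $\mu_{\mathbb Z}(F)\le2s+2$.*
2. *If $\mu_{\mathbb Z}(F)<\infty$, then an $r$-progressing rational loop of size $4\mu_{\mathbb Z}(F)+5\nu+2$ satisfies $p_F=0$.*

*Consequently, over each field of characteristic zero, the existence of an $r$-progressing loop is undecidable and its least size has no computable bound.*

*Proof.* Put $t=r^2+2$. Obtain $p_F$ by applying Lemma 13 to $F=0$ and the equations

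$$x_i^2-(t^2-1)y_i^2=1,\qquad tx_iy_i=m_i+(t^2-1)v_i,\qquad (m_i^2+1)e_i=1\qquad(1\le i\le\nu).$$

(1) By Lemmas 3 and 13, these equations and $F=0$ hold on an $s$-sparse curve on which $r$ is non-constant. By (F2), each $m_i$ is constant, and neither $t-1=r^2+1$ nor $t+1=r^2+3$ is a unit. Lemma 7 gives $m_i\in\mathbb Z$ and $(x_i,y_i)=\pm(T_{m_i}(t),Y_{m_i}(t))$. Lemma 8 then gives $|m_i|\le2s+2$.

(2) Fix a smallest integer zero of $F$. Apply Lemma 4, with $\Delta=4\mu_{\mathbb Z}(F)+1$, to the solution

$$r=n,\quad x_i=T_{m_i}(t),\quad y_i=Y_{m_i}(t),\quad v_i=V_{m_i}(t),\quad e_i=1/(m_i^2+1).$$

The last assertion follows as in Corollary 10, after replacing each unknown in Theorem 2 by a sum of four squares. ∎

The next bound assumes nothing about the loop beyond non-triviality.

**Theorem 15.** *For all $k,d\geq2$ there is $p\in\mathbb Z[x_1,\dots,x_k]$ of degree at most $5(d+1)(2k)^{7/3}$ such that $p=0$ has a non-trivial integer loop, but every non-trivial loop satisfying $p=0$ over a field of characteristic zero has size greater than $d^{k-2}$.*

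*Proof.* Apply Lemma 13 with $r=x_1$ to

$$f_1=x_2-x_1^2-1,\qquad f_i=x_{i+1}-x_i^d\quad(2\le i<k).$$

Setting $x_1=n$ gives a common zero in $\mathbb Z[n]^k$, and Lemma 4 gives a non-trivial integer loop.

Conversely, a non-trivial loop of size $s$ yields a non-constant $s$-sparse curve on $p=0$, by Lemma 3. All $f_i$ are constant on it. If $x_1$ were constant, then so would be all coordinates. So $x_1$ is non-constant, all $f_i$ vanish, and $x_k=(x_1^2+1)^{d^{k-2}}$.

By (F2), $x_k$ has a root $\zeta\neq0$ of multiplicity at least $d^{k-2}$. Writing $x_k=\sum_ec_ez^e$ and applying $\theta^j$, we get

$$\sum_e e^jc_e\zeta^e=0\qquad(0\le j<d^{k-2}).$$

If $x_k$ had at most $d^{k-2}$ terms, this Vandermonde system would force $x_k=0$. Hence $s>d^{k-2}$. ∎

### 5.2 A Conditional Upper Bound

In (1), the least loop size grows while the degree and the number of variables stay fixed. We now give a reason not to expect this for the class of all non-trivial complex loops.

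An irreducible variety is of *log general type* if its logarithmic Kodaira dimension $\bar\kappa$, computed on a resolution, equals its dimension. The following is an affine form of the geometric conjectures of Lang and Vojta [11, 15]. We assume both directions.

**Conjecture 16.** *An irreducible complex affine variety $X$ fails to be of log general type if and only if the union of the images of the non-constant morphisms $\mathbb C^*\to X$ is Zariski dense in $X$.*

We also use Maehara's addition formula [12]. Let $Z\to S$ be a dominant morphism of irreducible complex varieties, with $S$ of log general type. Then $\bar\kappa(Z)=\bar\kappa(C)+\dim S$, where $C$ is an irreducible component of a very general fiber. This is [6, Theorem 1.9] after resolution, compactification and Stein factorization.

**Theorem 17.** *Assume Conjecture 16. For all $k$ and $d$ there is $N(k,d)$ such that every invariant over $\mathbb C$ in $k$ variables and of degree at most $d$ that has a non-trivial complex loop has one of size at most $N(k,d)$.*

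*Proof.* Each such invariant is equivalent to one with $\binom{k+d}{d}$ equations. So we may view these invariants as the points $b$ of an affine space $\mathcal B$.

Let $\mathcal B_e$ be the constructible set of invariants that have a non-constant curve $\boldsymbol\xi$ with all exponents in $[-e,e]$. Such a curve gives the non-trivial loop $\boldsymbol x(n)=\boldsymbol\xi(2^n)$ of size $k+2e+1$, with auxiliary variables $2^{jn}$ for $|j|\le e$. By Lemma 3, every invariant with a non-trivial loop lies in $\mathcal B_\infty=\bigcup_e\mathcal B_e$.

We show by Noetherian induction that each closed $S\subseteq\mathcal B$ satisfies $S\cap\mathcal B_\infty\subseteq\mathcal B_e$ for some $e$. We may assume that $S$ is irreducible and that $S\cap\mathcal B_\infty$ is dense in $S$. It suffices to find $e$ such that $S\cap\mathcal B_e$ is dense. This set then contains a dense open subset of $S$, and induction applies to the complement.

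By removing suitable divisors, choose a dense affine open $S^\circ\subseteq S$ of log general type. Consider the sets $\{b\}\times\boldsymbol\xi(\mathbb C^*)$, where $b\in S^\circ$ and $\boldsymbol\xi$ is a non-constant curve on $b$. The closure of their union in $S^\circ\times\mathbb C^k$ has an irreducible component $Z$ that dominates $S^\circ$. Each of the sets is irreducible, so those contained in $Z$ are dense in $Z$. By the conjecture, $Z$ is not of log general type.

By the addition formula, a component of the fiber of $Z$ over a very general $b$ is not of log general type either. By the other direction of the conjecture, $b\in\mathcal B_\infty$. Thus $S$ is covered by the sets $S\cap\mathcal B_e$ and countably many proper closed subsets. An irreducible complex variety is not a countable union of proper closed subsets, so some $S\cap\mathcal B_e$ is dense. ∎

By the Nullstellensatz, the same bound then holds over every algebraically closed field of characteristic zero. The proof does not show that $N(k,d)$ is computable.

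## 6 Related Work

**Synthesis.** The question studied here comes from [8] and is restated in [7]. Positive results are known for a single quadratic equation [7] and for pure difference binomial ideals [10]. Whether a variety over $\bar{\mathbb Q}$ is exactly the orbit closure of a loop without auxiliary variables is decided in [2].

Ait El Manssour et al. [1] show that non-trivial loop synthesis over $\mathbb Z$ or $\mathbb Q$ is as hard as Hilbert's tenth problem over the same ring. For the recently announced undecidability of the latter over $\mathbb Q$, see [3]. This hardness says nothing about the number of variables. Indeed, adding one unconstrained variable to a solvable equation gives an invariant with a non-trivial loop that has no auxiliary variables. Our lower bounds concern the size of the loop, and they persist when arbitrary real constants are allowed. We know of no earlier non-computable or exponential lower bound on this size.

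**Algebraic Reasoning.** Encoding integers by polynomial solutions of a Pell equation is due to Denef [5]. Chompitaki et al. [4] extend it to exponential polynomials, with the independent variable available as a coefficient. Pheidas and Zahidi [13] prove undecidability for polynomial rings with a predicate for being non-constant. Theorem 14 can be viewed as a quantitative analogue of their result for recurrence sequences. Theorem 9 has neither the independent variable nor such a predicate available, and Lemma 6 takes their place.

Studying Pell equations through logarithmic derivatives goes back to Abel. Zannier [16] bounds the degree of the outer factor of a general composition quadratically in the number of terms, apart from special inner factors. Lemma 8 gives a linear bound for the Chebyshev pair, with no exceptions. The Vandermonde argument in Theorem 15 is Hajós's lemma. The idea of deducing uniform bounds from Lang's conjectures, used in Theorem 17, is familiar from the work of Caporaso, Harris and Mazur on rational points.

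## 7 Conclusions

The size parameter in the completeness theorem of [8] cannot be computed from the invariant when the goal is a non-trivial integer loop, a non-trivial real triangular loop, or a real loop with an unbounded orbit. The same is true over every field of characteristic zero when a prescribed variable must take infinitely many values.

For all non-trivial loops over $\mathbb Q$, $\mathbb R$ or $\bar{\mathbb Q}$, exponentially many variables can be necessary, and the existence of a computable bound remains open. Over $\bar{\mathbb Q}$, a family of invariants of fixed degree and dimension with unbounded least loop size would refute Conjecture 16.
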